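# The Price of Confidence: Minimax Rates for Memory-Based Test-Time Adaptation in the Two-Ball Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based test-time adaptation keeps confident test embeddings and discards the rest. For the federated method *Latte*, Bao et al. analyze this idea on two classes that are uniform on unit balls in $\mathbb R^d$. With fixed memory and $M$ samples, they bound the error by a limit, generally above the Bayes error, plus $O(M^{-1/(d+1)})$. When the limit is zero, their bound is $O(M^{-1/2})$.

We determine how far these guarantees can be improved in that model, assuming that the zero-shot classifier is bounded away from chance and from orthogonality to the optimal direction. If $K$ of the $M$ embeddings are selected through the frozen zero-shot score, the minimax excess over the Bayes error, at constant confidence, has order
$$\min\Big\{1,\ (K/M)^{\frac2{d+1}}\min\big(d/K,\ d^2/K^2\big)\Big\},$$
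with constants independent of $d$. In the zero-limit case it has order $M^{-1}K^{-d}$ for fixed $d$. Thus both exponents can be doubled, and no readout or communication protocol improves on this.

We then allow admission through adaptively chosen unions of boundedly many convex sets, with rejected samples discarded. This covers confidence thresholds of a linear head that is retrained on the memory. For fixed $d$ and $K\gtrsim\log M$, both exponents double exactly once more, and the obstruction is the affine isoperimetric inequality. Our lower bounds hold even with true labels. The matching algorithms use no labels, but they know the radius and the midpoint of the balls.

## 1. Introduction

Many test-time adaptation (TTA) methods for vision-language models store low-entropy test embeddings in a priority queue and use them to correct later predictions [2, 3]. *Latte* [1] extends this design to federated learning, where clients exchange summaries of their queues. Its analysis suggests that a small memory benefits from every additional sample, because a longer stream fills the queue with more confident entries.

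That analysis gives only upper bounds. They decay with exponent $1/(d+1)$, toward a limit $\epsilon_{\rm asym}$ that is usually not the Bayes error. The slow rate could come from the proof, from the nearest-neighbor readout, from the communication scheme, or from selecting by confidence. Only the last cause would affect every method with this architecture.

We separate these causes by restricting how embeddings are admitted and leaving everything else free. The table gives the resulting errors for fixed $d$ and constant confidence, over the parameter class of Section 3.1. In the first row $K$ is the memory size. In the others it is the number of embeddings read.

| | General case | Case $\epsilon_{\rm asym}=0$ |
|---|---|---|
| *Latte* [1], upper bound | $\epsilon_{\rm asym}+O\big((K/M)^{\frac1{d+1}}\big)$ | $O\big((K/M)^{1/2}\big)$ |
| Frozen score, minimax | $\epsilon_{\rm Bayes}+\Theta\big(K^{-2}(K/M)^{\frac2{d+1}}\big)$ | $\Theta\big(K^{-(d+1)}(K/M)\big)$ |
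| Convex gates, $K\gtrsim\log M$, minimax | $\epsilon_{\rm Bayes}+\Theta\big(K^{-2}(K/M)^{\frac4{d+1}}\big)$ | $\Theta\big(K^{-(d+1)}(K/M)^2\big)$ |

Our contributions, all in the two-ball model, are the following.

- We find the minimax excess error for selection by a frozen score, jointly in $K$, $M$ and $d$. For $K\ge d$, the selected embeddings are worth $K(M/K)^{1/(d+1)}$ unselected ones.
- We show that *Latte*'s priority queues, with a different readout, attain this rate. For fixed $d$, the rate cannot be improved even by reading every embedding that was ever evicted.
- We prove a lower bound for all adaptive convex admission rules. For fixed $d$ and $K\gtrsim\log M$, we match it using $d$ scoring directions chosen in advance.

## 2. Related Works

**Memory-based TTA.** The closest work is that of Bao et al. [1], from which we take the model and the queue. They also use spherical caps to describe where confident samples lie. Earlier guarantees for memory classifiers [4, 5] adapt nearest-neighbor analysis. Zhou et al. [6] prove TTA lower bounds in a proxy-gradient oracle model, and Alhuwaider et al. [7] compare memory policies empirically. We know of no earlier lower bound for confidence-based admission in the model of [1].

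**Data selection.** Kolossov et al. [8] study surrogate-guided selection followed by risk minimization, with $K/M$ bounded away from zero. Hanneke et al. [9] let the selector inspect the data and fix the learner. We restrict the selector, allow any learner, and cover $K\ll M$.

**Non-regular estimation.** A density with a jump can classically be located at rate $1/M$ [10], which explains the rate $M^{-2}$ at $K=M$. Our readout is in the spirit of Smith's boundary estimator [11]. The exponent $2/(d+1)$ and affine surface area are familiar from random polytopes [12, 13]. Our treatment of adaptivity by the chain rule is standard in adaptive sensing [14].

## 3. Method

### 3.1 Preliminaries

Let $d\ge2$ and $m=d-1$, and let $B(z)$ be the closed unit ball centered at $z$. As in [1], the label $Y$ is uniform on $\{\pm1\}$, and the embedding $X$ is uniform on $B(Y\mu)$ for an unknown $\mu$. There are $n$ clients with $N$ independent samples each from this distribution, and $M=nN$.

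The zero-shot classifier has a known unit normal $w$. Its logit, pseudo-label and entropy are functions of the **score** $s=w\cdot x$. We write $x=(s,u)$ and $\mu=(a,v)$, with $u,v\in w^\perp\cong\mathbb R^m$.

For $Z$ uniform on $B(0)$, let $G(t)=\Pr(w\cdot Z>t)$. The Bayes error is $G(|\mu|)$, so a classifier $f$ has excess error
$$\mathcal E_\mu(f)=\Pr\nolimits_\mu(f(X)\ne Y)-G(|\mu|).$$
The limit found in [1] is $\epsilon_{\rm asym}=G\big(\mu\cdot(\mu+w)/|\mu+w|\big)$. It exceeds the Bayes error whenever $|\mu|<1$ and $\mu$ is not parallel to $w$.

For $\lambda\ge2$, we consider
$$\Theta_\lambda=\Big\{\mu:\ a\ge\frac1{\lambda\sqrt d},\ \ |\mu|\le\lambda a\Big\},\qquad \Theta^0_\lambda=\{\mu\in\Theta_\lambda:\epsilon_{\rm asym}=0\}.$$
The first condition keeps the error of $\operatorname{sign}(w\cdot x)$ away from $1/2$, uniformly in $d$. The second keeps the angle between $w$ and $\mu$ away from $90^\circ$. Every $\mu\in\Theta_\lambda^0$ has $|\mu|\ge1$, so its Bayes error is zero.

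### 3.2 Two Kinds of Gate

Both classes below allow randomization, unlimited computation and communication, and an arbitrary output classifier.

**Score-gated algorithms** see all $M$ scores. They then open embeddings one at a time, and each choice may depend on everything seen so far. The budget is $K$ if, for every $\mu$, at most $K$ embeddings are opened in expectation. *Latte* is score-gated, since its prototypes and memories are functions of scores and queued embeddings.

**Convex-gated algorithms** process the samples in order. Before sample $i$, they use past observations to choose a gate $S_i$, a union of at most $q$ closed convex sets. They observe $X_i$ if $X_i\in S_i$, and otherwise learn only that it was rejected. The budget is $K$ if, for every $\mu$, at most $K$ samples are admitted in expectation.

Log-softmax is concave, so thresholding the top probability of any linear head with $q$ outputs gives such a gate. Keeping samples within a given distance of one of $q$ prototypes does too. The head or the prototypes may change after every step. Unlike score-gated algorithms, these algorithms do not see the scores of rejected samples.

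### 3.3 Adaptation from Priority Queues

Given embeddings $x_i=(s_i,u_i)$, $i\le T$, let $\bar u$ be the mean of the $u_i$. The **covering readout** returns a minimizer of $a'$ over all $\nu=(a',v')\in\Theta_\lambda$ such that
$$|v'-\bar u|\le\frac1{2\lambda\sqrt d},\qquad x_i\in B(\nu)\cup B(-\nu)\ \text{ for all }i.\tag{1}$$
If no such $\nu$ exists, it returns $w$.

**Algorithm 1.** Let $1\le k\le N$ and $K=nk$. The constants $p_0$ and $C_1$, fixed in Appendix A.3, depend only on $\lambda$ and the confidence level.

1. Each client uploads its $k$ highest-scoring embeddings and the sum of its squared scores.
2. The server retains the $T=\lceil p_0K/2\rceil$ uploads with the highest scores.
3. If $T\ge C_1d$, it computes $\hat\mu$ by the covering readout. Otherwise it sets $\hat\mu=(\hat a,\bar u)$, where $\hat a=\big(\frac1M\sum_{i\le M}s_i^2-\frac1{d+2}\big)_+^{1/2}$.
4. All clients predict $\operatorname{sign}(\hat\mu\cdot x)$.

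This algorithm is score-gated with budget $K$. Its analysis uses only queue entries with positive score. When the zero-shot bias is zero, these are the entries of *Latte*'s queue for the positive class.

### 3.4 Adaptation with Several Directions

**Algorithm 2.** Let $e_2,\dots,e_d$ be an orthonormal basis of $w^\perp$. Put $w_1=w$, and for $j\ge2$ let $w_j$ be the normalization of $w+e_j/(2\lambda)$. Let $p$ be a small multiple of $K/M$, specified in Appendix A.4. For each $j$, use fresh samples as follows.

1. Among $b=\lceil1/p\rceil$ samples, admit only those that set a new maximum of $w_j\cdot x$. Call the final maximum $\tau_j$.
2. Among the next $\lfloor M/(2d)\rfloor$ samples, admit those with $w_j\cdot x\ge\tau_j$.
3. Apply the covering readout to the samples admitted in step 2, with $(w_j,3\lambda)$ in place of $(w,\lambda)$. Keep only its coordinate $\hat a_j$ along $w_j$.

Reject any unused samples. Solve $w_j\cdot\hat\mu=\hat a_j$ for $j\le d$, and predict $\operatorname{sign}(\hat\mu\cdot x)$.

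## 4. Theoretical Analysis

**Setting and assumptions.** Throughout, $d\ge2$, $\lambda\ge2$ and $1\le K\le M$. Define
$$g=(K/M)^{\frac1{d+1}},\qquad \rho=g\cdot\min\big\{K^{-1/2},\ \sqrt d/K\big\}.$$
We write $\hat f$ for the output classifier. All proofs are in Appendix A.

**Theorem 4.1 (Frozen score, lower bound).** There is a universal $c>0$ such that, for every score-gated algorithm with budget $K$:

1. some $\mu\in\Theta_\lambda$ has $\mathcal E_\mu(\hat f)\ge c\min\{1,d\rho^2\}$ with probability at least $1/4$;
2. some $\mu\in\Theta^0_\lambda$ has $\mathcal E_\mu(\hat f)\ge(c\rho)^{d+1}$ with probability at least $1/4$.

This remains true if all $M$ labels are revealed.

**Theorem 4.2 (Frozen score, upper bound).** Let $\delta\in(0,1)$ and $K=nk$. There is $C=C(\lambda,\delta)$ such that, for every $\mu\in\Theta_\lambda$, Algorithm 1 satisfies the following with probability at least $1-\delta$:
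$$\mathcal E_\mu(\hat f)\le C\min\{1,d\rho^2\},\qquad\text{and}\qquad \mathcal E_\mu(\hat f)\le(C\rho)^{d+1}\ \text{ if }|\mu|\ge1 .$$

Pooling the streams and taking $n=1$ gives this bound for every integer budget $K$.

Intuitively, the scores say nothing about $v$. A confident sample helps because it lies in a narrow slice of its ball, and the $K$ narrowest slices have radius about $g$. For $K\ge d$, the excess error is therefore of order $(d/K_{\rm eff})^2$, with $K_{\rm eff}=K/g$. At $d=512$, screening a billion samples per retained embedding gives $K_{\rm eff}<1.05K$.

An online queue also holds embeddings that it later evicts, and a server might accumulate them. The next result accounts for this.

**Corollary 4.3 (The *Latte* architecture).** Suppose each client maintains its $k\le N$ lowest-entropy samples in each pseudo-class. Consider any algorithm that uses all scores and every embedding that ever enters a queue. Then Theorem 4.1 holds with $\rho$ replaced by
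$$(k/N)^{\frac1{d+1}}\min\big\{\tilde K^{-1/2},\sqrt d/\tilde K\big\},\qquad \tilde K=2nk\big(1+\min\{d+1,\ln(N/k)\}\big).$$

For fixed $d$ and zero bias, Theorem 4.2 matches this bound. The optimal excess error of the architecture is then $\Theta\big((nk)^{-2}(k/N)^{2/(d+1)}\big)$. Additional clients help quadratically, while longer streams help only through the exponent $2/(d+1)$.

Next, we allow the admission rule itself to learn.

**Theorem 4.4 (Convex gates, lower bound).** Let $\varphi=g^2/(8qdK)$. For every convex-gated algorithm with budget $K$:

1. some $\mu\in\Theta_\lambda$ has $\mathcal E_\mu(\hat f)\ge d\varphi^2/20$ with probability at least $1/4$;
2. some $\mu\in\Theta_\lambda^0$ has $\mathcal E_\mu(\hat f)\ge(\varphi/10)^{d+1}$ with probability at least $1/4$.

This remains true if all labels are revealed.

**Theorem 4.5 (Convex gates, upper bound).** Let $\delta\in(0,1)$. There is $C=C(d,\lambda,\delta)$ such that the following holds whenever $C\ln(2M)\le K\le M$. Algorithm 2 is convex-gated with $q=1$ and budget $K$. For every $\mu\in\Theta_\lambda$, with probability at least $1-\delta$,
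$$\mathcal E_\mu(\hat f)\le Cg^4/K^2,\qquad\text{and}\qquad\mathcal E_\mu(\hat f)\le C(g^2/K)^{d+1}\ \text{ if }|\mu|\ge1 .$$

Two nearby values of $\mu$ can be distinguished only near the boundaries of the balls. A convex gate that contains much of a boundary must also contain much of the interior, and this exhausts the budget. For fixed $d$ and $q$, in the range of Theorem 4.5, retraining the gate therefore gains only a constant factor over $d$ preselected directions.

## 5. Conclusion

In the two-ball model, a better readout removes the limiting excess error of *Latte* and doubles both of its exponents. Changing the scoring direction doubles them again, for fixed $d$ and $K\gtrsim\log M$. Each improvement is optimal for its class of admission rules.

The results are worst-case statements about this binary model. The upper bounds use the known radius and midpoint, involve only in-distribution clients, and make no claim about running time. The lower bounds do not constrain methods that update on every embedding beyond the case $K=M$. For convex gates, we have not determined the sharp dependence on $d$ or the sharp rate for budgets below $\log M$.

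# Appendix

## A. Proofs

### A.1 Preliminaries

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $r(t)=\sqrt{(1-t^2)_+}$. The variable $w\cdot Z$ has density $\psi_d\,r(t)^m$, where $\psi_d=\omega_{d-1}/\omega_d$. The standard Gamma-ratio bounds, also used in [1], give
$$\tfrac12\le\sqrt{d/(2\pi)}\le\psi_d\le\sqrt d .$$

The law of $(s,Y)$ depends on $\mu$ only through $a$, and $\Pr(Y=y\mid s)\propto r(s-ya)^m$. Given $(s,Y)$, the vector $u$ is uniform on the $m$-dimensional ball with center $Yv$ and radius $r(s-Ya)$.

**Lemma A.1 (Caps).**

1. For $t\in[0,1]$, we have $(r(t)/2)^{d+1}\le G(t)\le r(t)^{d+1}/2$.
2. For $L\ge1$, put $t_L=L/\sqrt{m+L^2}$ and $p_0(L)=\frac1{2\sqrt{2\pi}}\int_L^\infty e^{-2y^2}dy$. If $G(t)\le2p_0(L)$, then $t\ge t_L$. Moreover, $t\ge t_L$ implies $\sqrt m\,t\ge Lr(t)$ and $t\ge d^{-1/2}$.

*Proof.* For the lower bound in part 1,
$$G(t)\ge\psi_d\int_t^1x\,r(x)^m\,dx=\frac{\psi_d\,r(t)^{d+1}}{d+1},$$
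and $2(d+1)\le2^{d+1}$. For the upper bound, substitute $r(x)=r(t)r(y)$ with $y\in[0,1]$. Then $x\ge y$, so $dx=r(t)^2(y/x)\,dy\le r(t)^2dy$. This gives $G(t)\le r(t)^{d+1}G(0)$.

For part 2, substitute $y=\sqrt m\,x/r(x)$:
$$G(t_L)=\frac{\psi_d}{\sqrt m}\int_L^\infty\Big(1+\frac{y^2}m\Big)^{-\frac{m+3}2}dy\ge2p_0(L).$$
The claims follow by monotonicity. ∎

**Lemma A.2 (From estimation to classification).** Let $\mu\in\Theta_\lambda$, $|\hat\mu-\mu|\le h$ and $f(x)=\operatorname{sign}(\hat\mu\cdot x)$. Then $\mathcal E_\mu(f)\le\lambda^2dh^2$. If $|\mu|\ge1$, then also $\mathcal E_\mu(f)\le h^{d+1}$.

*Proof.* If $h\ge|\mu|$, the relevant bounds are at least one. Otherwise the error is $G(\mu\cdot\hat\mu/|\hat\mu|)$, and
$$\mu\cdot\hat\mu/|\hat\mu|\ge\sqrt{|\mu|^2-h^2}\ge|\mu|-h^2/|\mu| .$$
The first bound follows because $G$ is $\sqrt d$-Lipschitz. For $|\mu|\ge1>h$, the error is at most $G(\sqrt{1-h^2})\le h^{d+1}$, by Lemma A.1. ∎

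**Lemma A.3 (Hard families).** Let $z_1,\dots,z_J$ be unit vectors in $w^\perp$ with pairwise inner products at most $1/4$. Let $\mu_j=(a,\varphi z_j)$, with either of the following choices:

- **(O)** $a=1/(2\sqrt d)$, $0<\varphi\le a$, and $\Delta=d\varphi^2/20$;
- **(S)** $a=\sqrt{1-2\varphi^2/3}$, $0<\varphi\le1/2$, and $\Delta=(\varphi/10)^{d+1}$.

Then $\mu_j\in\Theta_2$ in case (O), and $\mu_j\in\Theta_2^0$ in case (S). In both cases, any classifier $f$ has $\mathcal E_{\mu_j}(f)<\Delta$ for at most one $j$.

*Proof.* Membership in $\Theta_2$ is immediate. Put $\ell=|\mu_j|$. In case (S), $\ell^2=1+\varphi^2/3$, and
$$\big(\mu_j\cdot(\mu_j+w)\big)^2-|\mu_j+w|^2=(\ell^2+2a)(\ell^2-1)-(1-a^2)=\frac{\varphi^2}3(\ell^2+2a-2)\ge0 .$$
Hence $\epsilon_{\rm asym}=0$.

Let $U_z$ be the uniform law on $B(z)$. For any $\mu,\mu'$, the overlap of two balls gives
$$U_\mu(f=-1)+U_{-\mu'}(f=1)\ge\frac{\operatorname{vol}(B(\mu)\cap B(-\mu'))}{\omega_d}=2G\big(|\mu+\mu'|/2\big).$$
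Average this with the inequality obtained by exchanging $\mu$ and $\mu'$. The errors of $f$ under $\mu$ and $\mu'$ then sum to at least $2G(|\mu+\mu'|/2)$.

For $i\neq j$, we have $|\mu_i+\mu_j|/2\le\gamma:=\sqrt{a^2+5\varphi^2/8}$. It therefore suffices to show that $G(\gamma)-G(\ell)\ge\Delta$.

In case (O), $\ell^2\le1/(2d)$, so $r(\ell)^m\ge1/2$ and
$$G(\gamma)-G(\ell)\ge\frac{\psi_d}2\cdot\frac{3\varphi^2/8}{2\ell}\ge\frac{d\varphi^2}{20}.$$
In case (S), $G(\ell)=0$ and $r(\gamma)=\varphi/\sqrt{24}$, so Lemma A.1 applies. ∎

Consequently, an algorithm that achieves excess error below $\Delta$ also identifies the index $j$.

### A.2 Lower Bound for a Frozen Score

Distinct translates of a ball have infinite KL divergence. We compare them instead with a ball whose boundary has been smoothed.

**Lemma A.4 (Smoothed ball).** Let $r,\varphi>0$ and $\zeta=\sqrt m\,\varphi/r$. There is a law $Q_r$ on $\mathbb R^m$ such that, for every $|v|\le\varphi$, the uniform law $P$ on the ball with center $v$ and radius $r$ satisfies
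$$\mathrm{KL}(P\|Q_r)\le6\zeta+\zeta^2 .$$

*Proof.* Scale so that $r=1$. Let $Q_1$ have density proportional to $\exp(-\beta(|x|^2-1)_+)$, with $\beta=\frac m2(1+1/\zeta)$. Its normalizing constant is
$$\omega_m\Big(1+\frac m2\int_0^\infty(1+z)^{m/2-1}e^{-\beta z}dz\Big)\le\omega_m(1+\zeta).$$
With $U$ uniform on the unit ball, it follows that
$$\mathrm{KL}(P\|Q_1)\le\zeta+\beta\,\mathbb E(|v+U|^2-1)_+ .$$

Put $V=1-|U|^2$ and $D=2|v\cdot U|/|U|+\varphi^2$. These variables are independent, and $|v+U|^2-1\le D-V$. Also $\Pr(V\le z)\le mz$. Therefore
$$\mathbb E(D-V)_+\le\min\Big\{\mathbb ED,\ \frac m2\mathbb ED^2\Big\}\le\min\Big\{\frac{2\zeta+\zeta^2}m,\ \frac{4\zeta^2+\zeta^4}m\Big\}.$$
If $\zeta\le1$, use $\beta\le m/\zeta$ and the second term. If $\zeta>1$, use $\beta\le m$ and the first. ∎

**Proof of Theorem 4.1.** Choose a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/4$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-m/32}$ of the cube. Its size is thus $J\ge e^{m/32}$, and in particular $J\ge2$.

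Apply Lemma A.3 with $c_0=1/4000$. Take $\varphi=\min\{c_0\rho,1/(2\sqrt d)\}$ in case (O), and $\varphi=c_0\rho$ in case (S).

Reveal all scores and labels. Their law is the same for every $j$. Put $r_i=r(s_i-Y_ia)$. Let $P_j$ be the law of the algorithm's observations under $\mu_j$, including its random seed. Let $Q$ be their law when the $u_i$ are instead drawn independently from $Q_{r_i}$.

Given the scores and labels, unopened vectors are independent of all opened ones. The chain rule and Lemma A.4 give
$$\mathrm{KL}(P_j\|Q)\le\sum_{i=1}^M\mathbb E_j\Big[\mathbf 1\{i\text{ is opened}\}\Big(\frac{6\sqrt m\,\varphi}{r_i}+\frac{m\varphi^2}{r_i^2}\Big)\Big].$$

By Lemma A.1, $\Pr(r_i\le x)\le x^{d+1}$. Thus, for any event $A$ of probability $p$ and any $l\in\{1,2\}$,
$$\mathbb E[\mathbf 1_Ar_i^{-l}]\le\int_0^\infty\min\{p,y^{-(d+1)/l}\}\,dy=\frac{p^{1-l/(d+1)}}{1-l/(d+1)}.$$
Writing $p_i=P_j(i\text{ is opened})$, we obtain
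$$\mathrm{KL}(P_j\|Q)\le9\sqrt m\,\varphi\sum_ip_i^{1-\frac1{d+1}}+3m\varphi^2\sum_ip_i^{1-\frac2{d+1}}.\tag{2}$$
Since $\sum_ip_i\le K$, concavity bounds the two sums by $K/g$ and $K/g^2$. Since $\varphi\le c_0\rho$,
$$\mathrm{KL}(P_j\|Q)\le9c_0\sqrt{md}+3c_0^2m\le\frac m{250}<\frac{\ln J}6 .$$

Consider any decoder of $j$, and let $\bar p$ be its average success probability. Under $Q$, its average success probability is $1/J$. Data processing and convexity give $\mathrm{kl}(\bar p,1/J)<(\ln J)/6$, where $\mathrm{kl}$ is the binary divergence.

On the other hand, $\mathrm{kl}(3/4,1/J)\ge(\ln J)/6$ for all $J\ge2$. For $J=2$ the left side exceeds $0.13$, and for $J\ge3$ it exceeds $\frac34\ln J-0.563$. Hence $\bar p<3/4$. By Lemma A.3, some $j$ has $\mathcal E_{\mu_j}(\hat f)\ge\Delta$ with probability at least $1/4$. ∎

**Proof of Corollary 4.3.** A client's $i$-th sample enters a queue only if its score is among the $k$ largest or the $k$ smallest of the first $i$. By exchangeability, this has probability at most $\min\{1,2k/i\}$. For $\beta\in\{\frac1{d+1},\frac2{d+1}\}$, comparison with an integral gives
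$$\sum_{i\le N}\min\{1,2k/i\}^{1-\beta}\le2k(N/k)^\beta\big(1+\min\{1/\beta,\ln(N/k)\}\big).$$
The sums in (2) are therefore at most $\tilde K/g$ and $\tilde K/g^2$, with $g=(k/N)^{1/(d+1)}$. The rest of the proof is unchanged. ∎

### A.3 Upper Bound for a Frozen Score

In this subsection, constants depend only on $\lambda$ and $\delta$. Set $L=4\lambda^2/\sqrt\delta$ and $p_0=p_0(L)$.

We use the $\varepsilon$-net theorem [15] in the following form. For a class of VC dimension $D$, a sample of $O(D+\ln(1/\delta))$ independent points meets every member of probability at least $1/16$, with probability at least $1-\delta$. Intersections of two halfspaces in $\mathbb R^m$ have $D=O(m)$.

**Lemma A.5 (Readout).** Let $\mu\in\Theta_\lambda$. Condition on $T$ scores $s_i=a+t_i$ with $t_L\le t_i<1$ and $r_i:=r(t_i)\le R\le1$. Then
$$\mathbb E|\bar u-v|^2\le R^2\Big(\frac2T+\frac{\lambda^2}{L^2m}\Big).\tag{3}$$
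There are constants $C_1\ge1$ and $C$ such that, if $T\ge C_1d$, the covering readout satisfies the following with probability at least $1-3\delta$:
$$|\hat\mu-\mu|\le\frac{CR\sqrt d}T,\qquad|w\cdot\hat\mu-a|\le\frac{CR^2\sqrt d}T .$$

*Proof.* **Step 1: the mean.** Put $z_i=ms_ia/r_i^2$. Since $r(s_i+a)^2=(r_i^2-4s_ia)_+$, the conditional probability of the label $-1$ satisfies
$$p_i^-\le\min\{1/2,\ e^{-2z_i}\}.$$
Since $s_i\ge t_i\ge Lr_i/\sqrt m$, we also have $|v|\le\lambda a\le\lambda z_ir_i/(L\sqrt m)$. Using $2ze^{-2z}\le1$ and $4z^2e^{-2z}\le1$, we get
$$|\mathbb Eu_i-v|=2p_i^-|v|\le\frac{\lambda r_i}{L\sqrt m},\qquad\mathbb E|u_i-v|^2\le r_i^2+4p_i^-|v|^2\le2r_i^2 .$$
Independence gives (3).

If $C_1\ge16\lambda^2/\delta$, Markov's inequality gives $|\bar u-v|\le1/(2\lambda\sqrt d)$ with probability at least $1-\delta$. On this event $\mu$ is feasible in (1).

**Step 2: boundary samples in every direction.** Let $T_0=\lceil C_2d\rceil$, with $C_2=C_2(\delta)$ large. Put $\varepsilon=12T_0/T$, and take $C_1$ large enough that $\varepsilon\le1/2$. Write $\xi_i=u_i-v$. Call $i$ a *witness* if
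$$Y_i=1\quad\text{and}\quad r_i^2-|\xi_i|^2\le\varepsilon r_i^2/m .$$
These events are independent, and each has probability at least $\frac12(1-e^{-\varepsilon/2})\ge\varepsilon/6$. By Chebyshev's inequality, there are at least $T_0$ witnesses with probability at least $1-2/T_0\ge1-\delta$.

Given the set of witnesses, their directions $\theta_i=\xi_i/|\xi_i|$ are independent and uniform on the sphere. For a unit vector $e$, we have $\mathbb E(\theta\cdot e)^2=1/m$ and $\mathbb E(\theta\cdot e)^4\le3/m^2$. The Paley–Zygmund and Chebyshev inequalities, with symmetry, give
$$\Pr\Big(\theta\cdot e\le-\frac1{2\sqrt m}\Big)\ge\frac3{32},\qquad\Pr\Big(\theta\cdot e<-\frac4{\sqrt m}\Big)\le\frac1{32}.$$
By the $\varepsilon$-net theorem, with probability at least $1-\delta$, every pair of unit vectors $e,e'$ has a witness satisfying
$$\theta_i\cdot e\le-\frac1{2\sqrt m},\qquad\theta_i\cdot e'\ge-\frac4{\sqrt m}.\tag{4}$$

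**Step 3: the covering constraint.** Assume the events of Steps 1 and 2. Write $\hat\mu=(a',v')$, $\alpha=a'-a$ and $\eta=v'-v$. Minimality gives $\alpha\le0$, and (1) gives $|\eta|\le1/(\lambda\sqrt d)$. Hence
$$\mu\cdot\hat\mu=aa'+v\cdot v'\ge\frac1{\lambda^2d}-\frac{|\eta|^2}4\ge0 .$$

Choose a witness satisfying (4), where $e$ and $e'$ are the directions of $\eta$ and $v'$. If either vector vanishes, its direction is arbitrary. Since $|v'|\le\lambda a'$ and $L\ge4\lambda$,
$$x_i\cdot\hat\mu=\mu\cdot\hat\mu+t_ia'+\xi_i\cdot v'\ge a'\big(t_i-4\lambda r_i/\sqrt m\big)\ge0 .$$
So $x_i$ is at least as close to $\hat\mu$ as to $-\hat\mu$, and (1) forces $|x_i-\hat\mu|\le1$. Expanding this inequality gives
$$-2t_i\alpha-2\xi_i\cdot\eta\le r_i^2-|\xi_i|^2 .$$
A witness has $|\xi_i|\ge r_i/2$, so (4) yields
$$2t_i|\alpha|+\frac{r_i|\eta|}{2\sqrt m}\le\frac{\varepsilon r_i^2}m .$$

Thus $|\eta|\le2\varepsilon R/\sqrt m$. Using $t_i\ge r_i/\sqrt m$ gives $|\alpha|\le\varepsilon R/\sqrt m$. Using $t_i\ge d^{-1/2}$ gives $|\alpha|\le\varepsilon R^2\sqrt d/m$. Since $\varepsilon\le Cd/T$, both claims follow. ∎

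**Proof of Theorem 4.2.** We prove the bounds with failure probability $4\delta$. Replacing $\delta$ by $\delta/4$ then gives the theorem.

**The retained samples are confident.** Let $A=2\ln(2/\delta)$ and $p=\min\{p_0,Ak/N\}$. Define $t^*$ by $G(t^*)=2p$. Call a sample *good* if $s>a+t^*$, which has probability at least $p$. By Lemma A.1, good samples satisfy the hypotheses of Lemma A.5 with
$$R=r(t^*)\le2(2p)^{1/(d+1)}\le Cg .$$

Take $k$ disjoint blocks of length $\lfloor N/k\rfloor$ from each client's stream. The number of good uploads is at least the number of these $K$ blocks that contain a good sample. There are two cases.

- Suppose $p=Ak/N$. Each block lacks a good sample with probability at most $e^{-A/2}=\delta/2$. By Markov's inequality, there are at least $K/2$ good uploads with probability at least $1-\delta$.
- Suppose $p=p_0<Ak/N$. Chebyshev's inequality gives at least $p_0K/2$ good uploads with probability at least $1-4/(p_0K)$. This suffices unless $K<4/(p_0\delta)$. In that case $g\ge(p_0/A)^{1/3}$ and $\rho\ge g/K$ is bounded below, so the theorem holds trivially for large $C$.

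We may therefore assume that all $T$ retained samples are good. Their selection depends only on scores, so Lemma A.5 applies conditionally on all scores.

**Case $T\ge C_1d$.** Here $K\ge d$, and Lemma A.5 gives $|\hat\mu-\mu|\le Cg\sqrt d/K=C\rho$.

**Case $T<C_1d$.** Here $K\le Cd$, so $g/\sqrt K\le C\rho$. By (3), $\mathbb E|\bar u-v|^2\le Cg^2/K$.

For the remaining coordinate, $\mathbb Es^2=a^2+1/(d+2)$ and $\operatorname{Var}(s^2)\le4a^2/d+3/d^2$. Since $|\hat a-a|\le|\hat a^2-a^2|/a$,
$$\mathbb E(\hat a-a)^2\le\frac{4+3\lambda^2}{dM}\le\frac{Cg^2}K ,$$
where we used $1/M=g^{d+1}/K$. Two applications of Markov's inequality give $|\hat\mu-\mu|\le C\rho$.

In both cases, Lemma A.2 completes the proof. ∎

### A.4 Convex Gates

We use the affine isoperimetric inequality for general convex bodies [16, 17]. Let $D\subset\mathbb R^d$ be a convex body. Let $\mathcal K$ be the generalized Gauss curvature of its boundary, which exists almost everywhere. Then
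$$\int_{\partial D}\mathcal K^{\frac1{d+1}}\,d\mathcal H^{d-1}\le d\,\omega_d\Big(\frac{\operatorname{vol}D}{\omega_d}\Big)^{\kappa},\qquad\kappa=\frac{d-1}{d+1}.\tag{5}$$

**Lemma A.6 (Boundary mass of a gate).** Let $S$ be a union of at most $q$ closed convex sets, and let $Z$ be uniform on $B(0)$. For $0<h\le1$,
$$\Pr(Z\in S,\ |Z|>1-h)\le qdh\Pr(Z\in S)^\kappa .$$

*Proof.* By a union bound, it suffices to treat convex $S$. Let $\sigma_\varrho$ be the fraction of the sphere of radius $\varrho$ that lies in $S$, and put $D=S\cap B(0)$.

If $D$ has empty interior, then $\sigma_1=0$. Otherwise, $D$ touches the unit sphere from inside at every point of $S\cap\partial B(0)$. At almost every such point, all principal curvatures of $\partial D$ are at least one. Hence (5) gives $\sigma_1\le\Pr(Z\in S)^\kappa$.

By scaling, $\sigma_\varrho\le(\Pr(Z\in S)/\varrho^d)^\kappa$ for $\varrho\le1$. Since $d-1-d\kappa=\kappa\ge0$,
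$$\Pr(Z\in S,\ |Z|>1-h)=\int_{1-h}^1d\,\varrho^{d-1}\sigma_\varrho\,\mathrm d\varrho\le dh\Pr(Z\in S)^\kappa .\qquad∎$$

**Proof of Theorem 4.4.** Apply either case of Lemma A.3 with $J=2$ and $z_2=-z_1$. This is allowed because $\varphi\le1/(8d)$. The two parameters $\mu,\mu'$ are at distance $2\varphi$.

Run the algorithm under both parameters, with the same random seed and the same labels. Couple each pair of samples so that either $X_i=X_i'$, or
$$X_i\in B(Y_i\mu)\setminus B(Y_i\mu')\quad\text{and}\quad X_i'\in B(Y_i\mu')\setminus B(Y_i\mu).$$
At the first step where the observations differ, the two runs use the same gate. Their samples differ at this step, and at least one of them is admitted. An admitted sample then lies within $2\varphi$ of the boundary of its own ball.

In either run, let $\pi_i$ be the probability of admission at step $i$, given the past and the labels. The budget gives $\sum_i\mathbb E\pi_i\le K$. By Lemma A.6 and concavity, the probability that this run ever admits such a boundary sample is at most
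$$2qd\varphi\sum_i\mathbb E\pi_i^\kappa\le2qd\varphi\,M(K/M)^\kappa=\frac{2qd\varphi K}{g^2}=\frac14 .$$
The two observation laws are therefore at total variation distance at most $1/2$. Every decoder fails with probability at least $1/4$ under one of the two parameters. Lemma A.3 gives both claims. ∎

**Proof of Theorem 4.5.** Constants may now depend on $d$. We prove the bounds with failure probability $6d\delta$ and then rescale $\delta$. Take $L,p_0,C_1$ from Appendix A.3, with $3\lambda$ in place of $\lambda$, and set $p=\delta p_0K/M$.

**Validity of the directions.** For each $j$,
$$a_j:=w_j\cdot\mu\ge\frac{a-|\mu|/(2\lambda)}{\sqrt{1+1/(4\lambda^2)}}\ge\frac a3 .$$
So $\mu$ belongs to the class $\Theta_{3\lambda}$ defined with respect to $w_j$.

**Budget.** Put $N_0=\lfloor M/(2d)\rfloor$. If $K$ exceeds a sufficiently large constant, then $b\le N_0$, so the algorithm uses at most $M$ samples. Each gate is a halfspace, the whole space or the empty set.

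Step 1 admits at most $1+\ln b$ samples in expectation. The tail probability $\pi_j=\Pr(w_j\cdot X\ge\tau_j\mid\tau_j)$ has law $\mathrm{Beta}(1,b)$, so $\mathbb E\pi_j\le p$. The expected total number of admissions is at most
$$d(1+\ln b+pN_0)\le d(1+\ln M)+K/2\le K .$$

**Accuracy.** Markov's inequality and the bound $\Pr(\pi_j<x)\le bx$ show that
$$\delta p/2\le\pi_j\le p/\delta$$
with probability at least $1-2\delta$. On this event, $G(\tau_j-a_j)\le2\pi_j\le2p_0K/M$. By Lemma A.1, the samples admitted in step 2 satisfy the hypotheses of Lemma A.5 with $R\le Cg$.

Their number $T$ is binomial, with mean $N_0\pi_j\ge cK$. For $K$ above a sufficiently large constant, Chebyshev's inequality gives $T\ge cK/2\ge C_1d$ with probability at least $1-\delta$.

Conditionally on the scores along $w_j$, the last bound of Lemma A.5 gives $|\hat a_j-a_j|\le Cg^2/K$ with probability at least $1-3\delta$. Take a union bound over $j$. The vectors $w_j$ form a basis that depends only on $w$, $d$ and $\lambda$, with inverse bounded in terms of $d$ and $\lambda$. Hence $|\hat\mu-\mu|\le Cg^2/K$, and Lemma A.2 completes the proof. ∎
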